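\documentclass[preprint,3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cn}[1]{\|#1\|_{\infty\to1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\comp}{\mathrm{comp}}
\newcommand{\stat}{\mathrm{stat}}
\journal{~}
\begin{document}
\begin{frontmatter}
\title{Statistical and computational limits of community detection in multi-layer bipartite networks with severe degree heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Known guarantees for community detection in multi-layer bipartite networks deteriorate as degrees become unequal. Under the multi-layer degree-corrected stochastic co-block model, we show that unequal degrees can instead be exploited, and we determine by how much. The answer is given by one explicit function of the degree parameters. Its first fixed point determines which nodes a polynomial-time algorithm classifies, and its last fixed point determines which nodes can be classified at all. We prove node-wise exponential error bounds for both cases, with no restriction on the ratio of the largest to the smallest degree. A low-degree lower bound and a minimax lower bound match them up to logarithmic factors in the density. For scale-free networks with $n$ rows, columns and layers, exact recovery in polynomial time is possible polynomially below the usual density $n^{-3/2}$. It reaches the statistical limit $n^{-2}$, up to a logarithm, when the degree exponent is at most $7/3$.
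\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}
A multi-layer bipartite network records several kinds of ties between two populations, such as purchases of products by customers in successive weeks. Each layer is typically sparse, and a few nodes have far more edges than the rest. Community detection asks for the groups of nodes that all layers share.

Most theory assumes that all edge probabilities have a common order $\rho$. For $n$ nodes and $L$ undirected layers, \citet{LL} proved that a debiased sum of squared adjacency matrices gives consistent estimates when $\rho^2n^2L\gg\log(n+L)$. \citet{Su} extended the method to directed layers. \citet{LZZ} gave low-degree evidence that efficient methods need this density up to logarithms, although exhaustive search needs only $\rho nL\gg1$. For arrays of size $n_r\times n_c\times L$, \citet{VL} obtained weak consistency when $\rho^2n_rn_cL\gg1$, under a condition on the shape, and \citet{ZC} obtained exact recovery with additional logarithms. \citet{SH} removed the logarithmic loss from the trade-off between time and density for planted XOR, a prototype of these problems. Unbalanced single layers are treated by \citet{NST} and \citet{BT}.

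With degree correction, \citet{Gao} found node-wise minimax rates for one undirected layer, and \citet{KSX} studied hypergraphs. \citet{ALA} proved exponential rates for many layers, each of which must have logarithmic degrees. The work closest to ours is \citet{Q24}, which introduced the multi-layer degree-corrected stochastic co-block model (multi-layer DC-ScBM). Its main theorem is a polynomial error bound containing the sixth power of the ratio of the largest to the smallest degree parameter. The single-layer exact recovery result of \citet{Q26} also pays powers of this ratio. For general connectivity matrices, none of these works gives an efficient method polynomially below $\rho^2n_rn_cL=1$. We contribute the following.
\begin{itemize}
\item We give a polynomial-time algorithm that starts from high-degree nodes and spreads information among rows, columns and layers. Its node-wise error is exponentially small, with an exponent determined by the first fixed point of an explicit function $F$. An exhaustive version reaches the last fixed point. Neither needs the degree parameters or the connectivity matrices.
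\item We prove that, up to logarithmic factors in the density, no estimator goes beyond the last fixed point and no low-degree polynomial goes beyond the first. These bounds hold separately for each degree sequence whose few largest entries are comparable.
\item We show that power-law degrees lower the density needed for efficient recovery by a polynomial factor, and can close the statistical--computational gap.
\end{itemize}

Several tools are borrowed. The use of the $\infty\to1$ norm for sparse networks is due to \citet{GV}. Our splitting routine is a weak regularity argument \citep{FK,AN}, and the leave-out classification follows the pattern of \citet{Gao}. Spreading from hubs is familiar from bootstrap percolation \citep{AF}. The factors of $F$ are the functionals that describe tails of Rademacher sums \citep{MS}. The lower bounds use a reduction to erasures, as in information percolation \citep{PW,AB}, the comparison of percolation with the random-cluster model \citep{Gr}, and the low-degree estimation framework of \citet{SW}.

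Section~\ref{sec2} recalls the model and Section~\ref{sec3} gives the algorithm. Section~\ref{sec4} states the results, Section~\ref{sec5} works out examples, and Section~\ref{sec6} concludes. Proofs are in \ref{app}.

\emph{Notation.} We write $[n]=\{1,\dots,n\}$, $\Id$ for an identity matrix, $1_P$ for the indicator vector of a set $P$, and $\succeq$ for the semidefinite order. Let $\cn{M}=\max\{x^\top My:\|x\|_\infty,\|y\|_\infty\le1\}$. The function $h(x)=x^2/(1+x)$ is increasing, convex and superadditive on $[0,\infty)$, and $\frac12\min(x,x^2)\le h(x)\le\min(x,x^2)$. The letter $C_0$ denotes absolute constants. The letters $c,C$ denote positive constants depending only on the parameter $\kappa$ of Section~\ref{sec4}. All may change from line to line.

\section{The multi-layer degree-corrected stochastic co-block model}\label{sec2}
There are $n_r$ row nodes, $n_c$ column nodes and $L$ layers. For $t\in\{r,c\}$, a labeling $z_t:[n_t]\to[K_t]$ defines communities $\cC_{t,1},\dots,\cC_{t,K_t}$. The numbers $K_r,K_c\ge2$ are known.

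\begin{defin}[\citealp{Q24}]
Given weights $\theta_r\in(0,1]^{n_r}$, $\theta_c\in(0,1]^{n_c}$ and matrices $B_1,\dots,B_L\in[0,1]^{K_r\times K_c}$, the multi-layer DC-ScBM has independent entries
\[
A_l(i,j)\sim\mathrm{Bernoulli}\big(\theta_r(i)\theta_c(j)B_l(z_r(i),z_c(j))\big).
\]
\end{defin}

We call rows, columns and layers the three \emph{modes} $t\in\{r,c,\ell\}$, with $n_\ell=L$ and $\theta_\ell\equiv1$. Let $\theta_{t,(a)}$ be the $a$-th largest entry of $\theta_t$, let $\bar\theta_t$ be the average entry, and let $\theta(I)$ be the total weight of a set $I$ of indices in one mode. Put
\[
N=n_rn_cL,\qquad \rho=\bar\theta_r\bar\theta_c,\qquad \Lambda=\rho^2N.
\]
We treat the rows. Results for the columns follow by exchanging $r$ and $c$.

\section{Algorithm}\label{sec3}
Let $I$ be a set of indices in one mode. A \emph{source} for $I$ is either the symbol $*$ or a partition $\cP$ of a set $J$ in another mode. A source defines disjoint \emph{fibers}. Those of $*$ are the single pairs $(u,v)$ of indices of the two other modes. Those of $\cP$ are the sets $P\times\{v\}$, where $P\in\cP$ and $v$ is an index of the third mode. Let $X_f(i)$ count the edges between $i$ and the fiber $f$. Put $X_f=(X_f(i))_{i\in I}$ and $D_f=\|X_f\|_1$, and define
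\begin{equation}\label{W}
W=\sum_{f:\,D_f\ge1}\frac{X_fX_f^\top-\mathrm{diag}(X_f)}{D_f}.
\end{equation}
With $I=[n_r]$, the source $*$ and no denominators, this is the debiased matrix of \citet{LL} and \citet{Q24}.

\citet{AN} give a deterministic polynomial-time algorithm that, for any matrix $M$, finds sign vectors with $x^\top My\ge c_G\cn{M}$, where $c_G>0$ is absolute. The routine $\textsc{Split}(W,R)$ starts from the one-cell partition of $I$ and performs $R$ rounds. In each round, let $\Pi$ be the matrix that averages a vector over the current cells. The routine finds such $x,y$ for $(\Id-\Pi)W(\Id-\Pi)$ and splits every cell by the signs of $x$ and $y$. The output has at most $4^R$ cells, and it retains almost all of the signal.

\begin{lem}\label{split}
Let $\bar W\succeq0$ and $\cn{W-\bar W}\le\epsilon$. One of the matrices $\Pi$ used by $\textsc{Split}(W,R)$ satisfies
\[
(x-\Pi x)^\top\bar W(x-\Pi x)\le C_0\big(\epsilon+|I|\tr(\bar W)/R\big)\qquad\text{for all }x\in[-1,1]^I.
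\]
\end{lem}

The method has tuning constants $R_1,R_2,n_0,\delta,\eta,\tau$. Put $Q=4^{R_1}$. The degree of a node is its number of edges in all layers. The \emph{shells} of the row or column mode are the whole mode and the nonempty sets $\{i:2^u\le\deg(i)\le2^{u'}\}$, for integers $0\le u\le u'\le\lceil\log_2N\rceil$. The only layer shell is $[L]$. A partition is \emph{admissible} if it has at most $K_r$, $K_c$ or $Q$ cells, according to its mode.

For a shell $I$ of mode $t\in\{r,c\}$ and a nonempty set $\mathfrak S$ of sources, $\textsc{Select}(I,\mathfrak S)$ works as follows. For each source it computes $W$ and $\textsc{Split}(W,R_2)$. It tries every way of merging the resulting cells into $K_t$ groups, with membership matrix $\hat Z\in\{0,1\}^{I\times K_t}$. Over all sources and mergings, it returns the partition with the largest $\det(\hat Z^\top W\hat Z)$.

Algorithm~\ref{learn} uses these routines to build a list of partitions for each shell. Two listed partitions $\cP,\cP'$ from different modes define a \emph{profile map} $s$ on the held-out rows:
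\begin{itemize}
\item If they partition a column shell and the layers, $s(i)$ is the vector of edge counts of row $i$ in the sets $P\times P'$.
\item If $\cP'$ partitions a row shell $I$, then $s(i)=\big(\sum_fX_f(i)\,1_{P'}^\top X_f/(D_f+1)\big)_{P'\in\cP'}$, where $f$ runs over the fibers of the source $\cP$ for $I$.
\end{itemize}
Write $\bar s=s/\|s\|_1$. A map \emph{separates} rows $i$ and $i'$ if $\|s(i)\|_1,\|s(i')\|_1\ge\tau\log N$ and $\|\bar s(i)-\bar s(i')\|_1\ge5\delta$.

\begin{algorithm}
\caption{$\textsc{Learn}(H)$ for a set $H$ of held-out rows}\label{learn}
\begin{algorithmic}[1]
\State Delete the rows in $H$ and form the shells. A shell of size at most $n_0$ starts with the list of all its admissible partitions. Other lists start empty.
\State (Exhaustive version only.) For each row or column shell $I$ and each shell $J$ of another mode, add $\textsc{Select}(I,\{\text{all admissible partitions of }J\})$ to the list of $I$.
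\For{$2\lceil\log_2N\rceil+2$ sweeps}
\State To the list of each row or column shell $I$, add $\textsc{Select}(I,\{*\})$, and add $\textsc{Select}(I,\text{list of }J)$ for each shell $J$ of another mode with a nonempty list.
\State To the list of $[L]$, add $\textsc{Split}(W,R_1)$ for the source $*$ and for each listed partition of a row or column shell.
\EndFor
\State Return all profile maps.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{\underline{B}ootstrapped \underline{c}o-clustering through \underline{d}egree \underline{s}hells (BcDS)}\label{main}
\begin{algorithmic}[1]
\Require $A_1,\dots,A_L$, $K_r$, $K_c$ and the tuning constants.
\Ensure Row labels $\hat z_r$.
\State Keep each edge independently with probability $\eta$.
\State Scan the rows by decreasing degree, breaking ties by index. Row $i$ becomes an \emph{anchor} if, for each earlier anchor $a$, some map of $\textsc{Learn}(\{i,a\})$ separates $i$ and $a$. Stop at $K_r$ anchors $a_1,\dots,a_{K_r}$, and set $\hat z_r(a_k)=k$.
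\State For each other row $i$, consider the maps of $\textsc{Learn}(\{i,a_1,\dots,a_{K_r}\})$ that separate all pairs of anchors. Choose one that maximizes $\min_k\|s(a_k)\|_1$.
\State Let $\hat z_r(i)$ minimize $\|\bar s(i)-\bar s(a_k)\|_1$ over $k$. Use an arbitrary label if this rule is undefined.
\end{algorithmic}
\end{algorithm}

The \emph{fast version} omits Step 2 of Algorithm~\ref{learn}. In both versions the lists contain $O(\log^6N)$ partitions in total. The fast version therefore runs in time polynomial in $N$.

\section{Theoretical properties}\label{sec4}
As in \citet{Q24}, the clustering error is
\[
\hat f_r=\min_\pi\max_k\frac{|\cC_{r,k}\,\triangle\,\hat z_r^{-1}(\pi(k))|}{|\cC_{r,k}|},
\]
where $\pi$ ranges over permutations. Fix $\kappa\in(0,1)$.

\begin{assum}\label{A1}
For $t\in\{r,c\}$ and every $a\in[n_t]$, each community of mode $t$ contains at least $\kappa a+K_t+1$ nodes of weight at least $\kappa\theta_{t,(a)}$.
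\end{assum}

\begin{assum}\label{A2}
$\sum_lB_lB_l^\top\succeq\kappa L\,\Id$ and $\sum_lB_l^\top B_l\succeq\kappa L\,\Id$.
\end{assum}

Assumption~\ref{A2} is Assumption 2 of \citet{Q24}. Assumption~\ref{A1} gives every community a share of the heavier nodes, and implies $K_t\le1/\kappa$. It places no bound on $\theta_{t,(1)}/\theta_{t,(n_t)}$. For small $\kappa$, it holds with probability close to one if the labels are drawn independently from a fixed positive distribution and the few largest weights are comparable.

For $T\ge1$ define
\begin{equation}\label{mdef}
m_t(T)=\max\{\theta_t^\top x:\ x\in[0,1]^{n_t},\ \|x\|_2^2\le T\},\qquad
\cE(T)=m_c(T)m_\ell(T),\qquad F(T)=m_r(T)\cE(T).
\end{equation}
Thus $m_\ell(T)=\min(L,\sqrt{LT})$ and $F(1)^2=\|\theta_r\|_2^2\|\theta_c\|_2^2L$. Informally, $T$ useful edges reveal the labels of a weight $m_t(T)$ in mode $t$, and these labels make $F(T)$ edges useful. For $\lambda>0$ let
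\begin{align*}
T_\comp(\lambda)&=\inf\{T\ge1:F(T)<\lambda T\},\qquad
T_\stat(\lambda)=\sup\big(\{1\}\cup\{T\ge1:F(T)\ge\lambda T\}\big),\\
\cR_\bullet(\lambda)&=\{i:\theta_r(i)\,\cE(T_\bullet(\lambda))\ge\lambda\},\qquad\bullet\in\{\comp,\stat\}.
\end{align*}
Passing from $\lambda=1$ to a general $\lambda$ is the same as dividing all edge probabilities by $\lambda$. We also need
\[
m_t^\circ(T)=\max_a\theta_{t,(a)}\min(a,\sqrt{aT}),\qquad
\omega=\max_{t\in\{r,c\}}\ \sup_{T\ge1}\frac{m_t(T)}{m_t^\circ(T)}.
\]

\begin{lem}\label{mlem}
The function $m_t$ is continuous and nondecreasing, and $m_t(sT)\le\sqrt s\,m_t(T)$ for $s\ge1$. Let $u$ consist of the $\lfloor T\rfloor$ largest entries of $\theta_t$, and $w$ of the others. Then
\[
\max\big(\|u\|_1,\ T\|w\|_\infty,\ \sqrt T\|w\|_2\big)\le m_t(T)\le\|u\|_1+\sqrt T\|w\|_2 .
\]
Moreover $1\le\omega\le2\log(eN)$.
\end{lem}

The next lemma controls \eqref{W}. Its failure probability is small enough for a union bound over all shells and partitions, so every sweep can reuse the same edges. Put $\bar X_f=\E X_f$, $\mu_f=\E D_f$, $w_f=\E(D_f+2)^{-1}$, and
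\[
\bar W=\sum_fw_f\bar X_f\bar X_f^\top,\qquad W^\sharp=\sum_f\frac{\bar X_fX_f^\top}{D_f+1}.
\]

\begin{lem}\label{conc}
We have $1/(2+\mu_f)\le w_f\le2/(1+\mu_f)$. Fix $I$ and a source. Suppose that all edge probabilities are at most $\eta\le1/3$ and that $V\ge\sum_fh(\mu_f)$. With probability at least $1-2\cdot4^{|I|}e^{-\eta^2V}$,
\[
\cn{W-\bar W}\le C_0\eta V+\tr\bar W,\qquad \cn{W^\sharp-\bar W}\le C_0\eta V .
\]
\end{lem}

\begin{thm}\label{upper}
Let Assumptions~\ref{A1} and~\ref{A2} hold. There are tuning constants and $C,c>0$, depending only on $\kappa$, with the following property. Let $T\ge1$ and suppose that one of these conditions holds:
\begin{enumerate}
\item[(a)] the fast version is used, $F(s)\ge C\omega^2s\log N$ for all $s\in[1,T]$, and $E=\cE(T)/\omega$;
\item[(b)] the exhaustive version is used, $F(T)\ge C\omega^2T\log N$, and $E=\cE(T)/\omega$;
\item[(c)] the fast version is used, $\kappa n_t\|\theta_t\|_2^2\le\|\theta_t\|_1^2$ for $t\in\{r,c\}$, $\Lambda\ge C$, the number $e_r=\min(\rho n_cL,\Lambda n_c,\Lambda L)$ is at least $C\log N$, and $E=e_r/\bar\theta_r$.
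\end{enumerate}
If $\theta_{r,(1)}E\ge C\log N$, then for a random permutation $\pi$ and every row $i$,
\[
\Pb\big(\hat z_r(i)\ne\pi(z_r(i))\big)\le Ce^{-c\,\theta_r(i)E}+N^{-10}.
\]
In particular, $\E\hat f_r\le Cn_r^{-1}\sum_ie^{-c\,\theta_r(i)E}+CN^{-10}$.
\end{thm}

\begin{cor}\label{sets}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $\lambda=C\omega^2\log N=O(\log^3N)$ with $C$ large. With probability at least $1-N^{-8}$, the fast version labels all of $\cR_\comp(\lambda)$ correctly. The same holds for the exhaustive version and $\cR_\stat(\lambda)$.
\end{cor}

Part (c) covers moderate heterogeneity. For comparable weights, $n_r=n_c=n$ and $\log^2n\le L\le n^{O(1)}$, it gives exact recovery once $\Lambda$ exceeds a constant. In this setting \citet{Q24} states the error bound $O(\log n/\Lambda+n^{-2})$, and \citet{VL} prove weak consistency for equal weights and $\Lambda\to\infty$.

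\begin{rem}
Theorem 1 of \citet{Q24} cannot hold for every shape. Take $n_r=n^3$, $n_c=n$, $L=1$, all weights $n^{-3/4}$, two equal communities on each side and a fixed invertible $B_1$. Its assumptions hold and its bound is $O(\log n/n)$. However, rows have expected degree at most $n^{-1/2}$, so almost all are isolated. The proof of its Lemma 2 treats the products $A_l(i,m)A_l(j,m)$ as independent, although they share factors. We use no result from that paper.
\end{rem}

Both parts of Corollary~\ref{sets} have a converse, even when the weights are known.

\begin{thm}\label{lower}
Let $K_r=K_c=2$ and $\kappa\le1/4$. Fix any weights with $n_t\ge20$ and $\theta_{t,(20)}\ge\kappa\theta_{t,(1)}$ for $t\in\{r,c\}$. Let $\mathcal M$ be the set of all $(z_r,z_c,\{B_l\})$ satisfying Assumptions~\ref{A1} and~\ref{A2}, and put $E^*=\cE(T_\stat(2^{-10}))$. Then
\begin{equation}\label{minimax}
\inf_{\hat z_r}\sup_{\mathcal M}\E\hat f_r\ge\frac1{32n_r}\sum_ie^{-256\,\theta_r(i)E^*}.
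\end{equation}
Furthermore, for every row $i$ there is a prior on $\mathcal M$ with the following properties. For any $i'\ne i$, let $\zeta=1$ if $z_r(i)=z_r(i')$ and $\zeta=-1$ otherwise.
\begin{enumerate}
\item[(a)] Every estimator satisfies $\Pb(\hat\zeta\ne\zeta)\ge\frac14e^{-128\,\theta_r(i)E^*}$. This exceeds $1/5$ if $i\notin\cR_\stat(2^{-10})$.
\item[(b)] Let $D\ge1$ and $0<\varepsilon\le1$. If $i\notin\cR_\comp(\varepsilon/(1500D^2))$, every polynomial $q$ of degree at most $D$ in the entries of $A_1,\dots,A_L$ satisfies $\E(q-\zeta)^2\ge1-\varepsilon$.
\end{enumerate}
\end{thm}

The zero polynomial has error $1$, so part (b) says that degree $D$ is nearly useless for row $i$. Failure at polylogarithmic degree is the usual evidence for computational hardness. It is not a proof of hardness for all efficient algorithms.

\section{Examples}\label{sec5}
\begin{cor}[Scale-free networks]\label{power}
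Let $n_r=n_c=L=n$ and $\theta_{r,(a)}\asymp\theta_{c,(a)}\asymp\sqrt\rho\,(n/a)^p$ for a fixed $p\in(1/2,1)$, so that the degree exponent is $1+1/p$. Constants may now depend on $p$ and on the constants in $\asymp$. Under Assumptions~\ref{A1} and~\ref{A2}, the fast version recovers all labels with probability tending to one if
\[
\rho\ge C\,n^{-\min(2,\ 2p+1/2)}\log n .
\]
In the setting of Theorem~\ref{lower}, the minimax error is bounded away from zero if $\rho\le n^{-2}$, and the conclusion of part (b) holds for every row if $\rho\le c\,\varepsilon D^{-2}n^{-2p-1/2}$.
\end{cor}

The required density is thus polynomially smaller than $n^{-3/2}$ for every $p\in(1/2,1)$. For $p\ge3/4$ it is within a logarithm of the statistical limit. For these networks the second term in the bound of \citet{Q24} has order $n^{10p-4}$, so that bound is uninformative at every density.

The two fixed points can also be nontrivial and distinct. Let $n_r=n_c=L=n$. On each side give twenty hubs weight $n^{-0.2}$ and all other nodes weight $n^{-0.9}$. By Lemma~\ref{mlem}, $F(T)/T\asymp n^{0.1}T^{-1/2}+n^{-0.3}T^{1/2}$ for $T\le n$, and $F(T)\asymp n^{1.2}$ afterwards. For $\lambda=n^{o(1)}$ we get $T_\comp=n^{0.2+o(1)}$ and $T_\stat=n^{1.2+o(1)}$. Hence $\cR_\comp$ consists of the hubs alone, while $\cR_\stat$ contains every row.

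\section{Conclusion}\label{sec6}
The function $F$ in \eqref{mdef} describes, node by node, the statistical and low-degree limits of the multi-layer DC-ScBM up to logarithmic factors in the density. Removing those factors is open. Theorem~\ref{upper} also needs the heaviest row to have an exponent of order $\log N$, so it does not cover the sparsest regimes of weak consistency. Its constants grow quickly with $1/\kappa$, which confines it to a bounded number of communities. The algorithm is designed for analysis, and we have not tested it numerically.

\appendix
\section{Proofs}\label{app}
\subsection{Proof of Lemma~\ref{split}}
\begin{proof}
Let $\Pi_0,\dots,\Pi_R$ be the successive averaging matrices. Their differences are mutually orthogonal projections, so $\tr((\Pi_{s+1}-\Pi_s)\bar W)\le\tr(\bar W)/R$ for some $s$. Put $\Pi=\Pi_s$ and $b=|I|\tr(\bar W)/R$, and let $x,y$ be the sign vectors of that round. The vector $(\Id-\Pi)x=(\Pi_{s+1}-\Pi)x$ has squared length at most $|I|$, so the quadratic form of $\bar W$ at it is at most $b$. The same holds for $y$. By Cauchy--Schwarz, $x^\top(\Id-\Pi)\bar W(\Id-\Pi)y\le b$. Since $\Id-\Pi$ at most doubles the maximum norm,
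\[
\cn{(\Id-\Pi)\bar W(\Id-\Pi)}\le4\epsilon+(b+4\epsilon)/c_G.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{mlem}}
\begin{proof}
Monotonicity is clear. Replacing $x$ by $x/\sqrt s$ gives the scaling inequality, and continuity follows. Write $m=m_t(T)$. The upper bound on $m$ is Cauchy--Schwarz. Take $x=1$ on the $\lfloor T\rfloor$ largest entries and $x=T-\lfloor T\rfloor$ on the next. This gives $\|u\|_1\le m$ and $T\|w\|_\infty\le m$. If $w\ne0$, the vector $x=w\min(T/m,\sqrt T/\|w\|_2)$ is therefore feasible, and either value of the minimum yields $\sqrt T\|w\|_2\le m$.

Taking $x=\min(1,\sqrt{T/a})$ on the $a$ largest entries gives $m_t^\circ\le m_t$. Finally, $\theta_{t,(a)}\le m_t^\circ(T)/a$ for $a\le T$, and $T\theta_{t,(a)}^2\le m_t^\circ(T)^2/a$ for $a>T$. Summing gives $m_t\le2\log(eN)m_t^\circ$.
\end{proof}

\subsection{Proof of Lemma~\ref{conc}}
\begin{proof}
Fix a fiber and drop the index $f$. Let $p_e$ be the probabilities of its possible edges to $I$. Jensen's inequality gives $w\ge1/(2+\mu)$. Also
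\[
w=\int_0^1(1-s)\prod_e(1-p_es)\,ds\le\int_0^1e^{-\mu s}ds\le\frac2{1+\mu}.
\]

\emph{Bias.} Let $w^S$ be defined like $w$ with the edges in $S$ omitted. For $|S|\le2$ we have $(1-\eta)^2w^S\le w\le w^S$. An ordered pair of edges $(e,e')$ contributes $p_ep_{e'}w$ to one entry of $\bar W$. To the same entry of $\E W^\sharp$ it contributes $p_ep_{e'}w^{\{e'\}}$. To that of $\E W$ it contributes $p_ep_{e'}w^{\{e,e'\}}$ if $e\ne e'$, and nothing otherwise. We have $w\mu^2\le2h(\mu)$ and $\sum_ep_e^2\le\|\bar X\|_2^2$. Summing over fibers gives $\cn{\E W-\bar W}\le C_0\eta V+\tr\bar W$ and $\cn{\E W^\sharp-\bar W}\le C_0\eta V$.

\emph{Fluctuation.} Fix sign vectors $x,y$, and let $\psi$ be the contribution of the fiber to $x^\top Wy$ or to $x^\top W^\sharp y$. Suppose that $|\psi-\psi_0|\le Y$ for a constant $\psi_0$, and let $Y'$ be an independent copy of $Y$. Symmetrization gives, for $0\le t\le t_0$,
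\begin{equation}\label{sym}
\E e^{t(\psi-\E\psi)}\le\E\cosh(t(Y+Y'))\le1+(t/t_0)^2\big((\E e^{t_0Y})^2-1\big).
\end{equation}

If $\mu\le1$, take $\psi_0=0$ and $Y=(D-1)_++\mu1\{D\ge1\}$. Since $\Pb(D=d)\le\mu^d/d!$, we have $\E e^Y\le1+C_0\mu^2$. Apply \eqref{sym} with $t_0=1$.

If $\mu>1$, take $\psi_0=(x^\top\bar X)(y^\top\bar X)/\mu$ and
\[
Y=|x^\top(X-\bar X)|+|y^\top(X-\bar X)|+|D-\mu|+1 .
\]
This choice is valid for $W$ because $ab/d$ is $1$-Lipschitz in each variable on the convex cone $|a|,|b|\le d$, and the diagonal term is at most $1$. It is valid for $W^\sharp$ because there $|\psi-\psi_0|\le|\mu\,y^\top X/(D+1)-y^\top\bar X|$. Each of the three centered sums in $Y$ has moment generating function at most $e^{s^2\mu}$ for $|s|\le1$. By H\"older's inequality, $\E e^{tY}\le2e^{t+9t^2\mu}$ for $0\le t\le1/3$. Apply \eqref{sym} with $t_0=\max(t,1/(3\sqrt\mu))$.

In both cases $\log\E e^{t(\psi-\E\psi)}\le C_0t^2h(\mu)$ for $0\le t\le1/3$. The fibers are independent. Chernoff's bound with $t=\eta$ and a union bound over $x,y$ and the two matrices finish the proof.
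\end{proof}

\subsection{Proof of Theorem~\ref{upper}}
\begin{proof}
We choose constants in the order $c_0,c_1,R_1,c_2,c_3,R_2,\delta,\eta,n_0,C_1,\tau$, and the constant $C$ of the theorem last. Thinning replaces $\theta_r$ by $\eta\theta_r$, which changes only the constants in the statement. We therefore assume that all edge probabilities are at most $\eta$. Put $K=\max(K_r,K_c)$. Steps 1--5 concern $\textsc{Learn}(H)$ for an arbitrary $H$ with $|H|\le K_r+1$.

\emph{Step 1: a uniform event.} After $H$ is deleted, each community $\cC$ of mode $t$ still has at least $\kappa a$ nodes of weight at least $\kappa\theta_{t,(a)}$. Integrating over level sets gives $\sum_{v\in\cC}g(\theta_t(v))\ge\kappa\sum_{v\in[n_t]}g(\kappa\theta_t(v))$ for every nondecreasing $g\ge0$. In particular,
\begin{equation}\label{bal}
\theta(\cC)\ge\kappa^2\|\theta_t\|_1,\qquad\sum_{v\in\cC}h(s\theta_t(v))\ge\kappa^3\sum_{v\in[n_t]}h(s\theta_t(v))\quad(s>0).
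\end{equation}
Put $\Delta_r=\|\theta_c\|_1L$ and $\Delta_c=\|\theta_r\|_1L$. By \eqref{bal} and the diagonal entries in Assumption~\ref{A2}, node $i$ of mode $t$ has expected degree $d_i\in[\kappa^3\theta_t(i)\Delta_t,\ \theta_t(i)\Delta_t]$.

For sets $I,J$ in different modes define
\[
V_{I,J}=\sum_vh\big(\theta(I)\theta(J)\theta(v)\big),\qquad V_{I,*}=\sum_{u,v}h\big(\theta(I)\theta(u)\theta(v)\big),
\]
where $u,v$ run over all indices of the remaining modes. A fiber $f=P\times P'$ has $\mu_f\le\mu_f^*:=\theta(I)\theta(P)\theta(P')$. By superadditivity, $\sum_fh(\mu_f^*)\le V_{I,J}$ for every partition of $J$, and likewise for $*$.

For $I$ in mode $t$ put $\mathsf e(I)=|I|\log(en_t/|I|)$, and put $\mathsf e(*)=0$. Call $(I,J)$, possibly with $J=*$, \emph{dense} if
\[
V_{I,J}\ge C_1\big(\mathsf e(I)+\mathsf e(J)+\log N\big).
\]
For given modes and sizes, there are at most $e^{\mathsf e(I)+\mathsf e(J)}\max(K,Q)^{|J|}$ choices of $I$, $J$ and an admissible partition of $J$. For large $C_1$, Lemma~\ref{conc}, Bernstein's inequality and a union bound give an event $\mathcal G_1$ of probability at least $1-N^{-11}$ on which, for all $H$:
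\begin{itemize}
\item the bounds of Lemma~\ref{conc} hold with $V=V_{I,J}$ for all dense pairs and all admissible sources;
\item $|\deg(i)-d_i|\le d_i/2+C\log N$ for all nodes.
\end{itemize}
We work on $\mathcal G_1$.

\emph{Step 2: regular shells.} Call a row or column shell $I$ \emph{regular} if $\theta(I\cap\cC)\ge c_0\theta(I)$ for every community $\cC$ and $c_0|I|\sum_{i\in I}\theta(i)^2\le\theta(I)^2$. The shell $[L]$ is regular by convention.

Let $t\in\{r,c\}$, let $a$ attain $m_t^\circ(T')$ for some $T'$, and put $x=\theta_{t,(a)}$. We claim that if $x\Delta_t\ge C\log N$, then there is a regular shell $I_t(a)$ with
\begin{equation}\label{shell}
|I_t(a)|\le Ca,\qquad cax\le\theta(I_t(a))\le Cax .
\end{equation}
Maximality of $a$ gives $\theta_{t,(a')}\le xa/a'$ for $a'\le a$, and $\theta_{t,(a')}\le x\sqrt{a/a'}$ for $a'\ge a$. By the first bound, at most $\kappa a/2$ nodes have weight above $2x/\kappa$. So each community has at least $\kappa a/2$ nodes with weight in $[\kappa x,2x/\kappa]$. Their degrees lie in $[\kappa^4x\Delta_t/4,\ 4x\Delta_t/\kappa]$. Round this interval outwards to powers of two, and let $I_t(a)$ be the resulting shell. All its members have weight in $[cx,Cx]$, so the second bound gives $|I_t(a)|\le Ca$. This proves the claim for a suitable $c_0\le\kappa^5$. We also set $I_\ell(L)=[L]$.

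\emph{Step 3: passing information between shells.} For a vector $x$ on rows or columns, let $\phi(x)\in\mathbb R^{K_t}$ have entries $\sum_{i\in\cC_{t,k}}\theta_t(i)x_i$. For a vector on layers, let $\phi(x)=\sum_lx_lB_l$. Write $\phi(P)=\phi(1_P)$. Then
\begin{equation}\label{tri}
\E\sum_{i,j,l}A_l(i,j)x_iy_ju_l=\phi(x)^\top\phi(u)\phi(y).
\end{equation}
Put $c_1=c_0^{2K}/16$ and $c_2=\kappa^6/(4Q)$. A partition of a row or column shell $J$ is \emph{good} if $\sum_P\phi(P)\phi(P)^\top\succeq c_1\theta(J)^2\Id$. A partition of $[L]$ is good if both $\sum_P\phi(P)\phi(P)^\top$ and $\sum_P\phi(P)^\top\phi(P)$ dominate $c_2L^2\Id$. A shell is \emph{known} once its list contains a good partition.

\medskip\noindent\textbf{Claim.} \emph{Every regular shell $I$ has a good admissible partition. If $(I,J)$ is dense and $J$ is $*$ or a known shell, then $I$ is known after the next sweep. In the exhaustive version, if $I$ is a regular row or column shell, $J$ is regular and $(I,J)$ is dense, then $I$ is known before the first sweep.}\medskip

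Write $V=V_{I,J}$. We first bound $\bar W$ from above. For rows or columns, $\bar X_f(i)=\theta(i)q_f(z_t(i))$ for a vector $q_f\ge0$, and regularity gives $|I|\,\|\bar X_f\|_2^2\le c_0^{-3}\mu_f^2$. For layers, $L\|\bar X_f\|_2^2\le\mu_f\mu_f^*$. Hence every source satisfies
\begin{equation}\label{up}
1^\top\bar W1\le2V,\qquad|I|\tr\bar W\le2c_0^{-3}V .
\end{equation}

If the source is $*$ or a good partition, there is also a lower bound
\begin{equation}\label{low}
x^\top\bar Wx\ge c_3V\,\|\phi(x)\|_F^2/\theta(I)^2\qquad\text{for all }x,
\end{equation}
with $c_3\le1$. To prove it, write each fiber as $P\times P'$. Put $\nu_P=\theta(J)$ if $P$ is a cell of the source, and $\nu_P=\theta(P)$ if $P$ is a single index of an unpartitioned mode. Then
\[
w_f\ge\frac{h(\theta(I)\nu_P\nu_{P'})}{2\,\theta(I)^2\nu_P^2\nu_{P'}^2}.
\]
In each of the two modes and for every $s>0$,
\[
\sum_Ph(s\nu_P)\frac{\phi(P)\phi(P)^\top}{\nu_P^2}\succeq c\,\Phi(s)\,\Id ,
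\]
where $\Phi(s)=h(s\theta(J))$ for cells and $\Phi(s)=\sum_vh(s\theta(v))$ for single indices. This follows from goodness, from \eqref{bal} or from Assumption~\ref{A2}. For layers it also holds with $\phi(P)$ transposed. Express $x^\top\bar X_f$ by \eqref{tri}, and apply the last display first to a mode other than the layers and then to the remaining mode. This gives \eqref{low}. When $I=[L]$, the constant obtained depends on $\kappa$ and $c_1$ only, and not on $R_1$.

If $(I,J)$ is dense and $|I|>n_0$ with $n_0$ large, then \eqref{up} gives $\cn{W-\bar W}\le C_0\eta V$. By Lemma~\ref{split}, $\textsc{Split}(W,R)$ then has a matrix $\Pi$ with
\begin{equation}\label{res}
(x-\Pi x)^\top\bar W(x-\Pi x)\le C_0c_0^{-3}(\eta+1/R)V\qquad(x\in[-1,1]^I).
\end{equation}
Note that $\Pi x$ is constant on the output cells.

\emph{The case $I=[L]$.} Take the source $*$ or a good source. For large $R_1$ and small $\eta$, \eqref{low} and \eqref{res} give $\|\phi(x-\Pi x)\|_F\le\kappa^3L/2$. Let $u\in\mathbb R^{K_r}$ be a unit vector. By Assumption~\ref{A2}, some coordinate $k$ satisfies $\sum_l(B_l^\top u)_k^2\ge\kappa^2L$. Since $|(B_l^\top u)_k|\le1/\kappa$, the choice $x_l=\mathrm{sign}(B_l^\top u)_k$ gives $(\phi(x)^\top u)_k\ge\kappa^3L$. Thus $(\phi(\Pi x)^\top u)_k\ge\kappa^3L/2$. Cauchy--Schwarz over the at most $Q$ cells gives $\sum_P\|\phi(P)^\top u\|_2^2\ge c_2L^2$. The transposed inequality is proved in the same way, so the output is good. Running this argument with $W=\bar W$, the source $*$ and exact maximizers shows that a good admissible partition exists for every $L$.

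\emph{The case of rows or columns.} The partition of $I$ into communities is good, by regularity. For each source we can write
\[
x^\top\bar Wy=V\phi(x)^\top G\phi(y)/\theta(I)^2
\]
with a $K_t\times K_t$ matrix $G\succeq0$. By \eqref{up}, its entries lie in $[0,2/c_0^2]$. By \eqref{low}, $G\succeq c_3\Id$ for $*$ and for good sources. For a merging $\hat Z$, let $M$ have columns $\phi(P)/\theta(I)$, where $P$ runs over the groups. Then $\|M\|\le1$ and
\begin{equation}\label{score}
\big|\det(\hat Z^\top W\hat Z)/V^{K_t}-\det(M)^2\det G\big|\le C\eta .
\end{equation}
The true communities give a diagonal matrix $M^*$ with $\det M^*\ge d:=c_0^K$.

Fix $\gamma>0$. If $R_2$ is large and $\eta$ is small in terms of $\gamma$, every source with $G\succeq\gamma\Id$ has a merging with $\det M\ge d/2$. Indeed, assign each output cell to group $k$ with probability equal to the value of $\Pi1_{I\cap\cC_{t,k}}$ on that cell. By \eqref{res}, $\E M$ is as close to $M^*$ as we wish. Some merging therefore has an arbitrarily small sum of off-diagonal entries. Since $M\ge0$ entrywise and has the same row sums as $M^*$, it is then close to $M^*$.

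Suppose that the sources given to $\textsc{Select}$ include $*$ or a good one. By \eqref{score}, the winning source has $\det G\ge d^2c_3^K/8$ when $\eta$ is small. As the entries of $G$ are bounded, $G\succeq\gamma\Id$ for a constant $\gamma\le c_3$ determined by $c_0,c_3,K$. We choose $R_2$ for this $\gamma$. Now compare the winning merging with the merging just constructed for the same source. By \eqref{score}, $|\det M|\ge d/4$. Since $\|M\|\le1$, this gives $MM^\top\succeq c_1\Id$, so the output is good.

Shells of size at most $n_0$ are known from the start, because they list all admissible partitions. The Claim is proved. The constants in the definition of a good partition are the same after each step, so errors do not accumulate.

\emph{Step 4: informative profile maps.} Every profile map has the form $s(i)=\sum_{j,l}A_l(i,j)v(j,l)$, where $v(j,l)\ge0$, $\|v(j,l)\|_1\le1$, and the dimension is at most $KQ$. Given the rows outside $H$, a row $i\in H$ has $\E s(i)=\theta_r(i)\Gamma_{z_r(i)}$, where $\Gamma_k$ is the $k$-th row of a nonnegative matrix $\Gamma$. Say that the map \emph{has strength} $E'$ if $\max_k\|\Gamma_k\|_1\le CE'$ and $\Gamma\Gamma^\top\succeq cE'^2\Id$. There are two ways to obtain one.
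\begin{enumerate}
\item[(i)] Good partitions of a column shell $J$ and of $[L]$ give strength $\theta(J)L$. Indeed, $\Gamma$ has columns $\phi(P')\phi(P)$, so $\Gamma\Gamma^\top\succeq c_1c_2\theta(J)^2L^2\Id$.
\item[(ii)] Good partitions of a regular row shell $I$ and of a shell $J$, with $(I,J)$ dense, give strength $V_{I,J}/\theta(I)$. Indeed, $\Gamma(k,P')=1_{I\cap\cC_{r,k}}^\top W^\sharp1_{P'}/\theta(I\cap\cC_{r,k})$. By Lemma~\ref{conc}, $\theta(I)\Gamma/V_{I,J}$ is within $C\eta$ of $GM$. The least singular value of $GM$ is at least $c_3\sqrt{c_1}$.
\end{enumerate}
For such a map, $\|\Gamma_k\|_1\ge cE'$. The probability vectors $p_k=\Gamma_k/\|\Gamma_k\|_1$ are at mutual $\ell_1$ distance at least a constant, which we call $7\delta$.

\emph{Step 5: $\textsc{Learn}(H)$ returns a map of strength at least $cE$.} Consider (a) and (b) first. Their hypotheses give $m_r^\circ(s)m_c^\circ(s)m_\ell(s)\ge2\lambda_0s$ for $s\in[1,T]$ and for $s=T$, respectively, where $\lambda_0$ is an arbitrarily large multiple of $\log N$. In particular $T\le N$.

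Let $a_t(s)$ attain $m_t^\circ(s)$, with $a_\ell(s)=L$. For a triple $(a_r,a_c,a_\ell)$ of such ranks put $\Xi=\prod_ta_t\theta_{t,(a_t)}$. Let $b_1\le b_2\le b_3$ be the sorted ranks, with ties broken by a fixed order of the modes. Call the triple \emph{feasible at $s$} if
\begin{equation}\label{feas}
\Xi\prod_t\min(1,\sqrt{s/a_t})\ge\lambda_0s .
\end{equation}
This implies $\Xi\ge\lambda_0\sqrt{b_2b_3}$. For the two smaller ranks we get $\theta_{t,(a_t)}\Delta_t\ge\Xi/a_t\ge\lambda_0$ whenever $t\ne\ell$. So Step 2 supplies regular shells $I,J$ for these ranks. Keeping only the $b_3$ heaviest indices of the third mode gives
\begin{equation}\label{Vlow}
V_{I,J}=V_{J,I}\ge c\min(\Xi,\ \Xi^2/b_3)\ge c\lambda_0b_2 .
\end{equation}
Since $\mathsf e(I)+\mathsf e(J)\le Cb_2\log N$, both $(I,J)$ and $(J,I)$ are dense. Call the triple \emph{solved} when $I$ and $J$ are both known. By the Claim, if one of them is known, the triple is solved one sweep later.

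In case (b), the triple $(a_r(T),a_c(T),L)$ is feasible at $T$. One of $I,J$ is a row or column shell, and the Claim makes it known before the first sweep. So the triple is solved.

In case (a), the triple $(a_r(1),a_c(1),L)$ is feasible at $1$, that is, $\Xi\ge\lambda_0\sqrt{b_1b_2b_3}$. The shell $I$ of its smallest rank satisfies
\[
V_{I,*}\ge c\min\big(\Xi,\ \Xi^2/(b_2b_3)\big)\ge c\lambda_0b_1 .
\]
Thus $(I,*)$ is dense, and the triple is solved after two sweeps. Now let $s'=\min(2s,T)$ and move along
\[
(a_r(s),a_c(s),L)\ \to\ (a_r(s'),a_c(s),L)\ \to\ (a_r(s'),a_c(s'),L).
\]
The middle triple is feasible at $s$, because the rank $a_r(s')$ attains at $s$ a value of at least $m_r^\circ(s')/\sqrt2\ge m_r^\circ(s)/\sqrt2$. Consecutive triples share two coordinates, and the smaller shared one is among the two smaller ranks of both triples. So if one triple is solved, the next is solved one sweep later. The available sweeps therefore solve $(a_r(T),a_c(T),L)$.

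It remains to read off the strength from this last triple. Write $B=a_c\theta_{c,(a_c)}L$. If the row rank is the largest, (i) gives strength at least $cB$. Otherwise (ii), \eqref{shell} and \eqref{Vlow} give strength at least $cB\min(1,\Xi/b_3)$. By \eqref{feas}, $\Xi/b_3\ge\min(1,\sqrt{T/b_3})$. In both cases the strength is at least $c\,m_c^\circ(T)m_\ell(T)\ge cE$.

In case (c), whole modes are regular shells, by \eqref{bal} and $c_0\le\kappa^5$. Let $I$ be the set of remaining rows, and let $J$ be the smaller of the column and layer modes, of size $b$. Then $\mathsf e(I)\le n_r$ and $\mathsf e(J)=b$. Convexity of $h$ gives
\[
V_{J,*}\ge c\min(\rho N,b\Lambda)\ge c\max(b\sqrt\Lambda,\ e_r),\qquad
V_{I,J}\ge c\min(\rho N,n_rb\Lambda)\ge c\max(b\sqrt\Lambda,\ n_re_r).
\]
Both pairs are dense, so $J$ and then $I$ become known. By (ii), the strength is at least $ce_r/\bar\theta_r$.

\emph{Step 6: classification.} Condition on the rows outside $H$, and fix a map and a row $i\in H$. Put $\mu=\E\|s(i)\|_1$. Call $s(i)$ \emph{accurate} if $\|s(i)-\E s(i)\|_1\le\delta\mu/2$. In that case $\|\bar s(i)-p_{z_r(i)}\|_1\le\delta$ and $\mu/2\le\|s(i)\|_1\le2\mu$. Bernstein's inequality gives
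\begin{equation}\label{acc}
\Pb(s(i)\text{ is not accurate})\le Ce^{-c\mu}.
\end{equation}
It also gives $\Pb(\|s(i)\|_1\ge\tau\log N)\le N^{-c\tau}$ when $\mu<\frac12\tau\log N$. There are only polynomially many choices of $H$, the map and $i$. For large $\tau$ we therefore have an event $\mathcal G_2$, of probability at least $1-N^{-11}$, on which every profile with $\mu\ge\frac12\tau\log N$ or $\|s(i)\|_1\ge\tau\log N$ is accurate.

Work on $\mathcal G_1\cap\mathcal G_2$. No map separates two rows of one community. We have $\theta_{r,(1)}\Delta_r\ge\theta_{r,(1)}E\ge C\log N$, and each community contains a row of weight at least $\kappa\theta_{r,(1)}$. So the first row of each community in the scan has weight at least $c\theta_{r,(1)}$. The map from Step 5 separates any two of these rows that are held out, and gives them profiles of norm at least $c\theta_{r,(1)}E$. By induction along the scan, the anchors are exactly these first rows. Let $\pi$ order the communities accordingly.

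For a non-anchor $i$, the map chosen by Algorithm~\ref{main} therefore exists and has $\min_k\|s(a_k)\|_1\ge c\theta_{r,(1)}E$. The anchor profiles are accurate, so $\|\Gamma_k\|_1\ge cE$ for all $k$, and $\mu\ge c\theta_r(i)E$. If $s(i)$ is accurate, then $\bar s(i)$ is within $2\delta$ of the normalized profile of its own anchor, and at least $3\delta$ from the others. So $i$ is labeled correctly.

To apply \eqref{acc}, let $\mathbf a^{(i)}$ consist of the first rows of the communities in the scan with row $i$ removed. This set, and the map that Algorithm~\ref{main} would choose with these anchors, are functions of the rows other than $i$. On $\mathcal G_1\cap\mathcal G_2$, either $i$ is an anchor and is labeled correctly, or the anchors are $\mathbf a^{(i)}$. Conditioning on the other rows in \eqref{acc} gives
\[
\Pb\big(\hat z_r(i)\ne\pi(z_r(i))\big)\le2N^{-11}+Ce^{-c\theta_r(i)E}.
\]
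The bound on $\E\hat f_r$ follows because every community has at least $\kappa n_r$ rows.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}
\begin{proof}
\emph{The prior.} Make row $i$ a block of its own. Pair the other rows consecutively in order of weight, leaving the heaviest alone if their number is odd. Pair the columns in the same way, and make each layer a block. Give the blocks $g$ independent uniform signs $\epsilon_g$. The heavier node of a block receives the label $\epsilon_g$ and its partner receives $-\epsilon_g$, where we name the two communities $\pm1$. Put
\[
B_l(k,k')=\tfrac12\big(1+\tfrac12\epsilon_lkk'\big).
\]
Then $B_lB_l^\top=B_l^\top B_l\succeq\Id/4$. Each community has at least $(a-3)/2$ of the $a$ heaviest nodes. This gives Assumption~\ref{A1} for $a\ge20$, and the condition on $\theta_{t,(20)}$ gives it for $a<20$. So the prior is supported on $\mathcal M$.

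Let $\tilde\theta_g$ be the total weight of block $g$, and define $\tilde m_t$ from these weights as in \eqref{mdef}. Then $\tilde m_t(T)\le m_t(2T)\le\sqrt2\,m_t(T)$.

\emph{Reduction to erasures.} For a position $e=(u,j,l)$ of the array, let $p_e=\theta_r(u)\theta_c(j)$, and let $\chi_e$ be the product of the signs of its three blocks. Then $\Pb(A_e=1\mid\epsilon)=p_e/2\pm p_e\chi_e/4$, with a known sign. Let $U$ contain each position independently with probability $\pi_e=\tanh p_e\in[p_e/2,p_e]$, and reveal $\chi_e$ for $e\in U$. The network can be simulated from this information. Thin $U$ so that $e$ is retained with probability $p_e/2$. If it is retained, set $A_e=(1\pm\chi_e)/2$. Otherwise set $A_e=1$ with probability $p_e/(4-2p_e)$.

Let $g\ne g'$ be row blocks. Let $\mathcal D$ be the event that $\epsilon_g\epsilon_{g'}$ equals, as a function of $\epsilon$, a product of some of the $\chi_e$ with $e\in U$. Outside $\mathcal D$, this sign is uniform given the revealed information. So any guess of it errs with probability at least $(1-\Pb(\mathcal D))/2$.

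\emph{Part (a).} Let $\nu(U)$ be $|U|$ minus the rank over $\mathbb F_2$ of the characters $(\chi_e)_{e\in U}$. Expanding the factors $1+\pi_e\chi_e=(1-\pi_e)+2\pi_e1\{\chi_e=1\}$ gives
\[
\E_\epsilon\prod_e(1+\pi_e\chi_e)=\E\,2^{\nu(U)},\qquad
\E_\epsilon\Big[\epsilon_g\epsilon_{g'}\prod_e(1+\pi_e\chi_e)\Big]=\E\big[2^{\nu(U)}1_{\mathcal D}\big].
\]
Both $\nu$ and $1_{\mathcal D}$ increase with $U$. Harris's inequality states that increasing functions of independent variables are nonnegatively correlated \citep[see][]{Gr}. Hence $\Pb(\mathcal D)\le\E_{\mathbb G}[\epsilon_g\epsilon_{g'}]$, where $\mathbb G$ is the law with density proportional to
\[
\prod_e(1+\pi_e\chi_e)\ \propto\ \exp(S_rS_cS_\ell),\qquad S_t=\sum_{\text{blocks }b\text{ of mode }t}\tilde\theta_b\epsilon_b .
\]
The error probability is thus at least $\mathbb G(\epsilon_g\ne\epsilon_{g'})$.

Let $\mathcal B_T$ be the event that $|S_t|\le8m_t(T)$ in all three modes. For uniform signs, Lemma~\ref{mlem} and Hoeffding's inequality give $\Pb(\mathcal B_T^c)\le6e^{-8T}$. Let $T^*=T_\stat(2^{-10})$. For $T\ge T^*$, on $\mathcal B_{2T}$ we have $S_rS_cS_\ell\le512F(2T)\le T$. Also $\E_\epsilon\exp(S_rS_cS_\ell)\ge1$ by Jensen's inequality. Therefore
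\[
\mathbb G(\mathcal B_{T^*}^c)\le\sum_{k\ge0}6\exp(-7\cdot2^kT^*)\le\tfrac12 .
\]
So $|S_cS_\ell|\le64E^*$ with $\mathbb G$-probability at least $1/2$. Given all other signs, each value of $\epsilon_g$ has $\mathbb G$-probability at least $\frac12\exp(-2\tilde\theta_g|S_cS_\ell|)$. We conclude that
\begin{equation}\label{pair}
\mathbb G(\epsilon_g\ne\epsilon_{g'})\ge\tfrac14\exp(-128\,\tilde\theta_gE^*).
\end{equation}
Taking $g=\{i\}$ proves (a), since $\zeta$ equals $\epsilon_g\epsilon_{g'}$ up to a known sign.

\emph{The minimax bound.} Use the prior in which $i$ is the lightest row. If an estimator misclassifies $M$ rows, it misjudges the co-membership of at most $2Mn_r$ ordered pairs. Apply \eqref{pair} to the heavier row $u$ of each block, for which $\tilde\theta_g\le2\theta_r(u)$, and to each of the at least $n_r/2$ rows outside that block. This gives $\E M\ge\frac1{16}\sum_ue^{-256\theta_r(u)E^*}$. Every row omitted from this sum is followed, in decreasing order of weight, by a row that is included. So the sum is at least half of the sum over all rows. Since $\hat f_r\ge M/n_r$, \eqref{minimax} follows.

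\emph{Part (b).} Let $g=\{i\}$, and let $g'$ be the block of $i'$. Condition on $U$ and on the coins of the simulation. Then $q$ is a linear combination of products of at most $D$ characters $\chi_e$ with $e\in U$. It is orthogonal to $\zeta$ unless one of these products equals $\epsilon_g\epsilon_{g'}$. It suffices to show that such a product exists with probability at most $\varepsilon$.

Put $\lambda=\varepsilon/(1500D^2)$ and $T=T_\comp(\lambda)$. Then $F(T)\le\lambda T$ and $\theta_r(i)\cE(T)<\lambda$. Call a block other than $g$ \emph{free} if it is $g'$ or is among the $\lfloor T\rfloor$ heaviest blocks of its mode. Put $M_t=3m_t(T)$. By Lemma~\ref{mlem}, the free blocks of mode $t$ have total weight at most $M_t$. The non-free blocks other than $g$ satisfy $\sum_b\tilde\theta_b^k\le M_t^k/T^{k-1}$ for $k\ge2$.

Suppose that a product as above exists. Link two of its positions if they share a non-free block, and take the component that meets $g$. This is a connected set of $d\le D$ positions of $U$, in which every non-free block other than $g$ occurs at least twice or not at all. We bound the expected number of such sets.

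Order the $d$ positions. In each mode, record for each position whether its block is free, is $g$, is a new non-free block, or repeats the non-free block of a specified earlier position. There are at most $\big(\prod_{s\le d}(s+2)\big)^3\le27^d(d!)^3$ records. Fix a record in which $g$ occurs $k_0\ge1$ times and the other non-free blocks occur $k_1,k_2,\dots$ times. Connectivity gives $\sum_{s\ge1}(k_s-1)\ge d-k_0$. The sum of $\prod p_e$ over sequences with this record is therefore at most
\[
(M_rM_cM_\ell)^d\Big(\frac{\theta_r(i)}{M_r}\Big)^{k_0}T^{-(d-k_0)}
=\big(9\theta_r(i)\cE(T)\big)^{k_0}\Big(\frac{27F(T)}T\Big)^{d-k_0}\le(27\lambda)^d .
\]
Each set has $d!$ orderings, and $\pi_e\le p_e$. So the probability in question is at most $\sum_{d=1}^D(729\lambda D^2)^d\le\varepsilon$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{sets} and~\ref{power}}
\begin{proof}[Proof of Corollary~\ref{sets}]
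Let $T=T_\bullet(\lambda)$, and suppose that $\cR_\bullet(\lambda)$ is nonempty. If $T=1$, then $F(1)\ge\theta_{r,(1)}\cE(1)\ge\lambda$. So in all cases, by continuity of $F$, condition (a) or (b) of Theorem~\ref{upper} holds at $T$. Every $i\in\cR_\bullet(\lambda)$ has $\theta_r(i)E\ge C\log N$. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{power}]
Lemma~\ref{mlem} gives $m_t(T)\asymp m_t^\circ(T)\asymp\sqrt\rho\,n^p\min(T,n)^{1-p}$ for $t\in\{r,c\}$. So $\omega=O(1)$, and
\[
F(T)/T\asymp\rho\,n^{2p+1/2}\,T^{3/2-2p}\qquad(1\le T\le n).
\]
The right side is monotone in $T$, with end values $\rho n^{2p+1/2}$ and $\rho n^2$. Also $\theta_{r,(n)}\cE(n)\asymp\rho n^2$. Theorem~\ref{upper}(a) with $T=n$ and a union bound give exact recovery.

If $\rho\le n^{-2}$, then $E^*\le\|\theta_c\|_1L\le C\sqrt\rho\,n^2$. Half of the rows then have $\theta_r(i)E^*\le C$, and \eqref{minimax} applies. Finally, the last condition of the corollary gives $F(1)<\lambda:=\varepsilon/(1500D^2)$. Hence $T_\comp(\lambda)=1$ and $\cR_\comp(\lambda)$ is empty.
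\end{proof}

\end{document}
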